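# The Exact Worst-Case Cost of Unequal Influence and Waning Immunity in Eradicating Networked Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked $SIRS\text{-}V_o$ model of Leung, Li, She, and Paré, a media campaign locally stabilizes a healthy state by lifting the ratio of vaccine uptake to vaccine waning above a spectral bound $\mathcal R$. We determine how large this ratio must be, in the worst case, to eradicate the epidemic from every state with nonzero vaccination. For symmetric transmission and arbitrary rates, the threshold is $C(\chi)\mathcal R$, where $\chi$ is the ratio of the largest to the smallest stationary probability of the imitation network. The optimal factor $C(\chi)$ equals one exactly for doubly stochastic imitation, and it is asymptotic to $\sqrt{\chi/(e\ln\chi)}$. For arbitrary networks with reproduction number $\mathcal R_0>1$, a common recovery rate $\gamma$, and common rates $\omega\ge\delta$ of losing natural and vaccine immunity, the threshold is $\mathcal R_0+(\omega+(\mathcal R_0-1)\delta)/\gamma$. When the ratio is capped below either threshold, we construct networks and initial states for which no media signal eradicates the epidemic.

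## I. Introduction

Herd immunity is the classical basis for eradication by vaccination: a disease with reproduction number $\mathcal R_0$ cannot grow when more than a fraction $1-1/\mathcal R_0$ of every community is protected. If people vaccinate by imitating others [2], however, that protection must itself spread through a population that the disease already occupies. Leung, Li, She, and Paré [1] model this with separate networks for transmission, opinions, and imitation. They derive a target vaccination criterion and a media signal that attains it, and they identify the ratio of vaccine uptake to vaccine waning as the limit on opinion control. Their guarantee is local. We ask what ratio is needed once an outbreak is under way.

The closest global results concern two competing SIS processes, which the model resembles when opinions are frozen and natural immunity is brief. Sahneh and Scoglio [3] derived survival thresholds on multilayer networks. Santos, Moura, and Xavier [4] and Ye, Anderson, and Liu [5] proved exclusion results under row-sum conditions. Here those conditions would require a ratio above $\max_i[B1_n]_i/\gamma_i$, which on a star with equal rates is $\sqrt{n-1}$ times the bound in [1]. Doshi, Mallick, and Eun [6] give conditions for undirected layers in terms of the endemic equilibria. Ye et al. [7] construct layers on which either process can win, so a gap between local and global criteria is to be expected. Our concern is its exact size.

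Among vaccination models, [8] finds that in a well-mixed population with a perfect vaccine the process with the larger reproduction number wins, and leaves heterogeneous networks open. More recent work derives epidemic thresholds under opinion-driven vaccination [9] and finds bistability under complex behavioral contagion [10]. To our knowledge, neither threshold below has appeared before.

Our contributions are as follows, with eradication always meant from states with nonzero vaccination:

1. for symmetric transmission, we find the smallest factor $C(\chi)$ that makes the criterion of [1] global for all rates and all imitation networks of imbalance at most $\chi$;
2. we deduce that every target above that criterion is global, for all symmetric transmission matrices and all rates, if and only if imitation is doubly stochastic;
3. we find the exact threshold over all networks when the nodes have common rates and vaccine immunity lasts at least as long as natural immunity; and
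4. we show that this last condition cannot be dropped if opinions may oscillate arbitrarily.

Section II states the model and the problems. Section III contains the results and proofs, Section IV evaluates them in examples, and Section V concludes.

### Notation

We write $[n]=\{1,\dots,n\}$, and $0_n$ and $1_n$ for the all-zero and all-one vectors. A tilde denotes the diagonal matrix built from a vector, and $\rho(\cdot)$ is the spectral radius. Vector inequalities are entrywise, and $y\gg0_n$ means that all entries are positive. For a nonnegative matrix $A$, $\widetilde K[A]$ is the diagonal matrix of its row sums $k_i[A]$, and $L[A]=\widetilde K[A]-A$.

## II. Model and Problem Formulation

Community $i\in[n]$ has susceptible, infected, recovered, and vaccinated fractions $s_i,x_i,r_i,v_i$, which sum to one, and an opinion $o_i\in[0,1]$. Let $z_i=s_i+r_i$ be the fraction eligible for vaccination. With a media signal $m(t)\ge0_n$, the model of [1] is

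$$
\begin{aligned}
\dot o&=A(x-o)-2L[A]o+\widetilde m(t)(1_n-o), &&\text{(1a)}\\
\dot x_i&=s_i[Bx]_i-\gamma_ix_i, &&\text{(1b)}\\
\dot r_i&=\gamma_ix_i-\omega_ir_i-r_if_i, &&\text{(1c)}\\
\dot v_i&=z_if_i-\delta_iv_i. &&\text{(1d)}
\end{aligned}
$$

Here $A$ and $B$ are the opinion and transmission matrices, and $f=H(o)v$. In [1], row $i$ of $H(o)$ is row $i$ of a stochastic imitation matrix $P$, multiplied by a positive increasing affine function of $o_i$. Thus

$$
f_i=\delta_i\kappa_i(t)[Pv]_i,\qquad \kappa_i(t)=(1-o_i(t))\kappa_i^-+o_i(t)\kappa_i^+ .
$$

We call $\kappa_i(t)$ the *uptake ratio*. No media signal can raise it above $\kappa_i^+$, which is $k_i[H]/\delta_i$ in the notation of [1]. Set

$$
\mathcal R_0=\rho(\widetilde\gamma^{-1}B),\qquad \mathcal R=\frac{\rho(B)}{\min_i\gamma_i}\ \ge\ \mathcal R_0 .
$$

The target vaccination criterion of [1] is $v_c=1-1/\mathcal R$. Given a goal $v^*$, let $\underline o$ be the opinion vector at which every uptake ratio equals $1/(1-v^*)$. The control law of [1] is

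$$
\underline m=(I_n-\widetilde{\underline o})^{-1}(A+2L[A])\underline o .
$$

Theorem 2 of [1] states that this law locally stabilizes the healthy equilibrium with $v=v^*1_n$ if $0_n\ll\underline o\ll1_n$ and $v^*\ge v_c$.

**Definition 1 (Global Eradication Level).** A *trajectory* is a solution of (1b)–(1d) in which the $\kappa_i(t)$ are arbitrary continuous, bounded, positive functions. It has *level* $\kappa>0$ if $v(0)\ne0_n$ and $\liminf_{t\to\infty}\kappa_i(t)\ge\kappa$ for all $i$. We call $\kappa$ a *global eradication level* if $x(t)\to0_n$ on every trajectory of level $\kappa$.

The condition $v(0)\neq0_n$ is unavoidable, since imitation cannot start from zero. The definition does not use (1a). Hence a subsidy that lifts every $\kappa_i^-$ to a global eradication level succeeds under any continuous manipulation of opinions, a setting proposed for future study in [1].

**Definition 2 (Influence Imbalance).** For irreducible $P$ with stationary distribution $\pi$, let $\chi(P)=\max_i\pi_i/\min_i\pi_i$.

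We have $\chi(P)=1$ exactly when $P$ is doubly stochastic. If each node imitates a random neighbor in an undirected graph, then $\chi(P)$ is the ratio of the largest degree to the smallest.

We solve two problems, in Sections III-A and III-B respectively:

1. Find the smallest multiple of $\mathcal R$ above which every level is a global eradication level, when $B$ is symmetric and only a bound on $\chi(P)$ is known.
2. Find the smallest level that is a global eradication level on all networks, when only $\mathcal R_0$ and common rates $\gamma$ and $\omega\ge\delta$ are known.

## III. Main Results

**Assumption 1.** We have $n\ge2$ and $\mathcal R_0>1$. The rates $\gamma_i,\omega_i,\delta_i$ are positive. The matrices $A,B,P$ are nonnegative and irreducible, with self-loops allowed.

**Assumption 2.** The initial fractions are nonnegative and sum to one at each node, $o(0)\in[0,1]^n$, and $m$ is measurable and locally bounded.

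These state constraints persist for all time [1, Lemmas 1 and 2]. We first connect Definition 1 to the media actuator.

**Lemma 1.** *If $0_n\ll\underline o\ll1_n$, $v(0)\ne0_n$, and $m(t)\ge\underline m$, then the solution of (1) has level $1/(1-v^*)$.*

*Proof.* The difference $y=o-\underline o$ satisfies

$$
\dot y=-(2\widetilde K[A]-A+\widetilde m)y+Ax+(\widetilde m-\widetilde{\underline m})(1_n-\underline o).
$$

The last two terms are nonnegative. The matrix acting on $y$ is Metzler, with row sums at most $-k$, where $k=\min_ik_i[A]>0$. By comparison, $y(t)\ge-e^{-kt}1_n$. ∎

A global eradication level $\kappa$ therefore makes the control law of [1] global for every feasible goal $v^*\ge1-1/\kappa$.

Our upper bounds use upper and lower limits of trajectories, a standard device in persistence theory [11]. Write

$$
\bar x_i=\limsup_{t\to\infty}x_i(t),\qquad \underline v_i=\liminf_{t\to\infty}v_i(t),\qquad \zeta_i=1-\bar x_i-\underline v_i .
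$$

**Lemma 2.** *On a trajectory of level $\kappa$, we have $v(t)\gg0_n$ for $t>0$, $\zeta\gg0_n$, and*

$$
\gamma_i\bar x_i\le\zeta_i[B\bar x]_i,\qquad \underline v_i\ge\kappa\zeta_i[P\underline v]_i. \tag{2}
$$

*Proof.* The derivative

$$
\dot z_i=\gamma_ix_i+\delta_iv_i-s_i[Bx]_i-z_if_i \tag{3}
$$

is positive when $z_i=0$. So $z(t)\gg0_n$ for $t>0$, and irreducibility of $P$ gives $v(t)\gg0_n$. Since $f_i$ is bounded, $\underline v_i<1$.

For $\epsilon\in(0,1)$ and large $t$,

$$
\begin{aligned}
\dot x_i&\le(1-\underline v_i+\epsilon-x_i)([B\bar x]_i+\epsilon)-\gamma_ix_i,\\
\dot v_i&\ge(1-\bar x_i-\epsilon-v_i)(1-\epsilon)\delta_i\kappa[P\underline v]_i-\delta_iv_i .
\end{aligned}
$$

Solve these scalar linear inequalities and let $\epsilon\to0$. The first gives $\bar x_i\le(1-\underline v_i)[B\bar x]_i/(\gamma_i+[B\bar x]_i)$, which implies $\zeta_i>0$ and the first part of (2). The second gives the other part. ∎

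### A. Unequal Influence

For $0<b<1<a$ and $\chi\ge1$, define

$$
\tau(a,b)=\frac{1-b}{a-1}\min\Big\{b,\frac1a\Big\},\qquad
\ln C(\chi)=\sup_{0<b<1<a}\frac{\chi\tau(a,b)\ln a+\ln b}{\chi\tau(a,b)+1}. \tag{4}
$$

We compare $C$ with Specht's ratio [12],

$$
\mathcal S(\chi)=\max_{0\le\theta\le1}\frac{\theta+(1-\theta)\chi}{\chi^{1-\theta}}
=\frac{(\chi-1)\chi^{1/(\chi-1)}}{e\ln\chi},\qquad \mathcal S(1)=1 .
$$

**Proposition 1.** *For $\chi\ge1$,*

$$
\chi^{\frac{\sqrt\chi-1}{4(\sqrt\chi+1)}}\le C(\chi)\le\sqrt{\mathcal S(\chi)} .
$$

*Thus $C(1)=1$ and $C(\chi)>1$ for $\chi>1$. Moreover, $C(\chi)\sim\sqrt{\chi/(e\ln\chi)}$ as $\chi\to\infty$.*

*Proof.* Letting $b\to1$ gives $C\ge1$. For $\chi>1$, the choice $a=1/b=\chi^{1/4}$ has $\chi\tau=\sqrt\chi$ and gives the lower bound.

Since $(a+1)\min\{b,1/a\}\le1+b$, we have $\tau a^2+b^2\le\tau+1$. With $\theta=\chi\tau/(\chi\tau+1)$, this reads

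$$
\theta a^2+(1-\theta)\chi b^2\le\theta+(1-\theta)\chi .
$$

The weighted AM–GM inequality yields $(a^\theta b^{1-\theta})^2\le\mathcal S(\chi)$, which is the upper bound.

Finally, take $a=\sqrt{\chi/\ln\chi}$ and $b=1/\ln\chi$. Then $\chi\tau\sim\ln\chi$, and the quotient in (4) equals

$$
\ln a-\frac{\ln(a/b)}{1+\chi\tau}=\ln a-\frac12+o(1).
$$

This matches the upper bound, because $\mathcal S(\chi)\sim\chi/(e\ln\chi)$. ∎

The function $C$ enters through the following matrix inequality.

**Lemma 3.** *Let $B$ be any symmetric nonnegative matrix. Let $y\gg0_n$ satisfy $By\gg0_n$, and let $\pi\gg0_n$ satisfy $\max_i\pi_i\le\chi\min_i\pi_i$. Then*

$$
\sum_i\pi_iy_i^2\ln\frac{[By]_i}{C(\chi)\rho(B)y_i}\le0 .
$$

*Proof.* Normalize $\rho(B)=1$ and $\min_i\pi_i=1$. Write $C=C(\chi)$, $d_i=[By]_i/y_i$, and $U=\{i:d_i>C\}$. We may assume $U\ne\emptyset$. Its complement is nonempty because $\sum_iy_i^2d_i=y^\top By\le\sum_iy_i^2$.

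Split $y=y'+y''$ into its parts on $U$ and off $U$, and scale so that $\|y''\|_2=1$. Put $\nu=\|y'\|_2^2$. Let $a$ and $b$ be the averages of $d_i$ on $U$ and off $U$, with weights $y_i^2$. Then $a>C\ge1$ and $\nu a+b\le\nu+1$, so $0<b<1$. By Jensen's inequality, the sum in the lemma is at most

$$
\chi\nu\ln(a/C)+\ln(b/C). \tag{5}
$$

Let $\mu=y'^\top By''$. Nonnegativity of $B$ gives $\mu\le\min\{\nu a,b\}$. The Rayleigh bound for the vector $\lambda y'+y''$ is

$$
\lambda^2\nu(a-1)\le1-b+\mu(\lambda-1)^2 .
$$

Taking $\lambda=a$ and using $\mu\le\nu a$ gives $\nu a(a-1)\le1-b$. Taking $\lambda=1/b$ and using $\mu\le b$ gives $\nu(a-1)\le b(1-b)$. Hence $\nu\le\tau(a,b)$.

Replacing $\nu$ by $\tau(a,b)$ can only increase (5), and the result is nonpositive by (4). ∎

**Theorem 1.** *If $B$ is symmetric, then every $\kappa>C(\chi(P))\,\mathcal R$ is a global eradication level.*

*Proof.* Consider a trajectory of level $\kappa$, and define

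$$
q_i=\frac1{\kappa\zeta_i},\qquad \psi_i=\big(\max\{0,\,1-\kappa^{-1}-\underline v_i\}\big)^2 .
$$

Since $0\le\bar x_i=1-\underline v_i-1/(\kappa q_i)$, we have $\bar x_i^2\ge\psi_i$ when $q_i\ge1$, and $\bar x_i^2\le\psi_i$ when $q_i<1$. In both cases,

$$
\bar x_i^2\ln q_i\ge\psi_i\ln q_i. \tag{6}
$$

We next find $w\gg0_n$ with $q_i\ge[Pw]_i/w_i$ for all $i$. By (2) and irreducibility, either $\underline v\gg0_n$ or $\underline v=0_n$. In the first case, take $w=\underline v$.

In the second case, let $w$ be a positive eigenvector of $\kappa\widetilde\zeta P$ for its spectral radius $\lambda$. It suffices to show $\lambda\le1$. Otherwise choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2\lambda>1$. For all large $t$ and all small $\eta>0$, the conditions $v\ge\eta w$ and $v_i=\eta w_i$ imply $z_i\ge(1-\epsilon)\zeta_i$, and therefore

$$
\dot v_i\ge\delta_i\eta w_i\big((1-\epsilon)^2\lambda-1\big)>0 .
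$$

Choose $\eta$ so that $v\gg\eta w$ at one such time. This inequality then persists, contradicting $\underline v=0_n$.

In either case, $\psi_i$ is a continuous nonincreasing function of $\ln w_i$ (a constant in the second case). So $\psi_i=\Psi'(\ln w_i)$ for a concave function $\Psi$. By concavity of the logarithm and of $\Psi$,

$$
\psi_i\ln q_i\ge\psi_i\sum_jp_{ij}(\ln w_j-\ln w_i)\ge\sum_jp_{ij}\big(\Psi(\ln w_j)-\Psi(\ln w_i)\big).
$$

The right side has mean zero under the stationary distribution $\pi$. With (6), we obtain

$$
\sum_i\pi_i\bar x_i^2\ln q_i\ge0. \tag{7}
$$

Suppose that $\bar x\ne0_n$. On the support of $\bar x$, (2) gives

$$
\frac{[B\bar x]_i}{C(\chi(P))\rho(B)\bar x_i}\ge\frac{\kappa}{C(\chi(P))\mathcal R}\,q_i>q_i .
$$

Together with (7), this contradicts Lemma 3 for the principal submatrix of $B$ on that support, whose spectral radius is at most $\rho(B)$. ∎

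For constant $\psi$, the averaging step is an inequality of Friedland and Karlin [13]. The variable weight $\psi$ is what rules out coexistence of infection and vaccination.

We now show that the factor is optimal. Infected people cannot be vaccinated, so heavy infection at influential nodes removes the example that others would follow.

**Lemma 4.** *Let $B_0$ be symmetric, nonnegative, and irreducible, with row sums $d=B_01_n$. Suppose that $c>0$ satisfies*

$$
c\,\rho(B_0)\,\rho(\widetilde d^{-1}P)<1. \tag{8}
$$

*Set $B=\Lambda B_0/\rho(B_0)$, $\gamma_i=\delta_i=1$, and $\omega_i=\Lambda^2$, so that $\mathcal R=\Lambda$. For each $\eta>0$ and all large $\Lambda$, there is a nonempty relatively open set of states, on which $x\ge(1-\eta)1_n$, that no trajectory with all $\kappa_i(t)\le c\mathcal R$ can leave.*

*Proof.* Condition (8) is unchanged by scaling $B_0$, so assume $\rho(B_0)=1$. Put $\lambda=\rho(\widetilde d^{-1}P)$, and decrease $\eta$ until $c\lambda<1-2\eta$. Choose $w\gg0_n$ with $\widetilde d^{-1}Pw=\lambda w$ and $\max_iw_i\le\eta/2$. Consider the set where, for all $i$,

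$$
r_i<\frac2{\Lambda^2},\qquad z_i<\frac1{(1-2\eta)\Lambda d_i},\qquad v_i<w_i .
$$

For large $\Lambda$, its closure satisfies $x_i=1-z_i-v_i\ge1-\eta$, so $[Bx]_i\ge(1-\eta)\Lambda d_i$. On the three types of boundary face, (1c), (3), and (1d) respectively give

$$
\dot r_i\le-1,\qquad
\dot z_i\le1-\frac{1-\eta}{1-2\eta}+\frac{2d_i}\Lambda,\qquad
\dot v_i\le\Big(\frac{c\lambda}{1-2\eta}-1\Big)w_i .
$$

All three bounds are negative for large $\Lambda$. ∎

**Theorem 2.** *Let $\chi\ge1$, $0<c<C(\chi)$, and $\eta>0$. There is a system with symmetric $B$, $\chi(P)\le\chi$, and $\kappa_i^+=c\mathcal R$ for all $i$, with the following property. From a nonempty open set of initial states with $v(0)\gg0_n$, every media signal leaves $x_i(t)\ge1-\eta$ for all $i$ and $t$. The opinion network may be arbitrary.*

*Proof.* By (4) and continuity, we can choose $0<b<1<a$ and rational numbers $\chi'\in[1,\chi]$ and $\nu\in(0,\tau(a,b)]$ such that

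$$
a^\theta b^{1-\theta}>c,\qquad\text{where }\theta=\frac{\chi'\nu}{\chi'\nu+1}.
$$

Write $\chi'=n_2/n_1$ and $\chi'\nu=l_1/l_2$ with positive integers. Take $l_1$ groups of $n_1$ *core* nodes and $l_2$ groups of $n_2$ *peripheral* nodes. The totals $N_k=l_kn_k$ satisfy $N_1/N_2=\nu$.

Arrange the groups in a cycle, and let each node imitate a uniformly chosen node of the next group. This $P$ is irreducible. Its stationary distribution gives each group the same mass, spread uniformly, so $\chi(P)=\chi'$.

Put $\mu=\min\{\nu a,b\}$. Let $B_0$ have entries $(a-\mu/\nu)/N_1$ within the core, $(b-\mu)/N_2$ within the periphery, and $\mu/N_1$ between them. Its row sums are $a$ on the core and $b$ on the periphery.

Let $y$ equal $1$ on the periphery. On the core, let $y$ equal $a$ if $\mu=\nu a$, and $1/b$ otherwise. Then $B_0y\le y$ reduces to $\nu a(a-1)\le1-b$ in the first case and to $\nu(a-1)\le b(1-b)$ in the second. Both hold because $\nu\le\tau(a,b)$. Hence $\rho(B_0)\le1$.

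Finally, $(\widetilde d^{-1}P)^{l_1+l_2}1_n=a^{-l_1}b^{-l_2}1_n$. Therefore $\rho(\widetilde d^{-1}P)=a^{-\theta}b^{\theta-1}<1/c$, and Lemma 4 applies. ∎

For $c>1$, we may choose $\kappa_i^-<\mathcal R<1/(1-v^*)<c\mathcal R$. These systems then satisfy the hypotheses of [1, Theorem 2]. They have large $\mathcal R$ and brief natural immunity, so $C(\chi)$ is optimal as a factor valid for all rates.

**Corollary 1.** *Fix $P$. Every $\kappa>\mathcal R$ is a global eradication level, for all symmetric $B$ and all rates, if and only if $P$ is doubly stochastic.*

*Proof.* Sufficiency follows from Theorem 1 and $C(1)=1$.

If $P$ is not doubly stochastic, then $y=\pi-1_n/n\ne0_n$. For small $\epsilon>0$, put $d=1_n+\epsilon y$ and $B_0=dd^\top/n$. This matrix has row sums $d$, and $\rho(B_0)=1+O(\epsilon^2)$. Perturbing the simple Perron eigenvalue of $P$ gives

$$
\rho(\widetilde d^{-1}P)=1-\epsilon\,\pi^\top y+O(\epsilon^2)=1-\epsilon\|y\|_2^2+O(\epsilon^2).
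$$

So (8) holds for some $c>1$. By Lemma 4, $c\mathcal R$ is not a global eradication level for the resulting system. ∎

### B. Waning Immunity on Arbitrary Networks

The factor $C(\chi)$ is unbounded. For fixed rates, however, one finite level works on every network, because recovered people remain available for vaccination even at the most exposed node. Define

$$
\kappa^*=\mathcal R_0+\max_i\frac{\omega_i+(\mathcal R_0-1)\delta_i}{\gamma_i}. \tag{9}
$$

Let $\hat\kappa$ be the same expression with $\hat\omega_i=\max\{\omega_i,\delta_i\}$ in place of $\omega_i$. We first prove a lower bound on vaccination that involves neither $B$ nor $P$.

**Lemma 5.** *On every trajectory of level $\kappa$,*

$$
\min_j\underline v_j\ge\varphi(\kappa):=\min_i\frac{\gamma_i-(\gamma_i+\hat\omega_i)/\kappa}{\gamma_i+\delta_i}.
$$

*Proof.* Assume $\varphi(\kappa)>0$, so that $\kappa>1$. By continuity of $\varphi$ and a shift of time, we may assume that $\kappa_i(t)\ge\kappa$ for all $t$ and that $v(0)\gg0_n$.

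Fix $y>0$ and a node $i$, whose index we suppress. Put $\underline f=\kappa\delta y$. By the intermediate value theorem, there is $\theta\in(0,\min\{1,\underline f/\gamma\}]$ with

$$
(1-\theta)(\underline f-\theta\gamma)=\theta(\hat\omega-\delta). \tag{10}
$$

The combination $\ell=v+\theta r$ satisfies

$$
\dot\ell=\theta\gamma+(f-\theta\gamma)s-(\delta+\theta\gamma)v+\big[(1-\theta)f-\theta(\gamma+\omega)\big]r .
$$

Whenever all nodes have vaccination at least $y$, we have $f\ge\underline f$. The coefficient of $s$ is then nonnegative, and by (10) the bracket is at least $-\theta(\delta+\theta\gamma)$. Also $\dot v\ge\underline fr-\delta v$. Thus

$$
\dot\ell\ge\theta\gamma-(\delta+\theta\gamma)\ell,\qquad
\dot v\ge\frac{\underline f}\theta\,\ell-\Big(\frac{\underline f}\theta+\delta\Big)v. \tag{11}
$$

Equation (10) is equivalent to $\underline f/\theta+\theta\gamma=\gamma+\underline f+\hat\omega-\delta$. Using this, the right sides of (11) vanish at

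$$
\ell=\ell_i^*:=\frac{\theta\gamma}{\delta+\theta\gamma}\le\kappa y,\qquad
v=\Phi_i(y):=\frac{\gamma\kappa y}{\gamma+\hat\omega+(\gamma+\delta)\kappa y}.
$$

Note that $\Phi_i(y)>y$ for all $i$ whenever $0<y<\varphi(\kappa)$.

Choose such a $y$ with $\kappa y<\min_iv_i(0)$. While $v\ge y1_n$, (11) keeps $\ell_i\ge\ell_i^*$ at every node. At a first time with $v_i=y$, (11) would give $\dot v_i>0$, which is impossible. Hence $y_0:=\min_j\underline v_j>0$.

For any $y\in(0,y_0)$, (11) holds at all large times, and so $\underline v_i\ge\Phi_i(y)$. Let $y\uparrow y_0$ at a node with $\underline v_i=y_0$. We obtain $y_0\ge\Phi_i(y_0)$, which forces $y_0\ge\varphi(\kappa)$. ∎

**Theorem 3.** *For all $B$ and $P$, symmetric or not, $\hat\kappa$ is a global eradication level. In particular, $\kappa^*$ is one if $\delta_i\le\omega_i$ for all $i$.*

*Proof.* By its definition, $\hat\kappa$ satisfies $\hat\kappa\varphi(\hat\kappa)\ge\mathcal R_0-1$. Lemma 5 and (2) give $\underline v_i\ge(\mathcal R_0-1)\zeta_i$, that is, $\mathcal R_0\zeta_i\le1-\bar x_i$.

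Set $y=\widetilde\gamma^{-1}B\bar x/\mathcal R_0$. By (2), $\bar x_i\le(1-\bar x_i)y_i$, so $y_i-\bar x_i\ge\bar x_iy_i\ge\bar x_i^2$. A positive left Perron vector of $\widetilde\gamma^{-1}B$ is orthogonal to $y-\bar x$. Hence $\bar x=0_n$. ∎

For the matching lower bound, give all nodes the rates $\gamma,\omega,\delta$, and fix $\beta\in(0,\gamma\mathcal R_0)$. The *hub network* has a hub $0$ and $N$ followers. For $i,j\in[N]$, its nonzero entries are

$$
B_{ij}=\frac\beta N,\quad B_{0i}=B_{i0}=\frac{\beta'}{\sqrt N},\qquad
p_{i0}=1,\quad p_{00}=1-\frac1N,\quad p_{0i}=\frac1{N^2},
$$

where $\beta'=\sqrt{\gamma\mathcal R_0(\gamma\mathcal R_0-\beta)}$. The nonzero eigenvalues of $B$ solve $\lambda^2-\beta\lambda-\beta'^2=0$, so $\rho(B)=\gamma\mathcal R_0$ for every $N$.

Let $X$ be the mean infected fraction of the followers. A *$(T,\xi)$-window* is an interval $[t_0,t_0+T]$ with $X(t_0)\ge\xi>0$. Integrals without limits are taken over the window.

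Since $\dot X\ge-\gamma X$, the hub has $[Bx]_0\ge\beta'\sqrt N\xi e^{-\gamma T}$ on a window. Integrating (1b) gives $\int s_0[Bx]_0\le1+\gamma T$. Therefore

$$
\int s_0\le\frac{(1+\gamma T)e^{\gamma T}}{\beta'\xi\sqrt N}. \tag{12}
$$

Suppose that the followers' uptake ratios are at most $\kappa$. On a window, define $u(t)\in(0,1]$ by

$$
\dot u=\delta(1-u-\kappa v_0u),\qquad u(t_0)=1 .
$$

Comparison with (1d) gives $1-v_i\ge u-e^{-\delta(t-t_0)}$ at every follower. Integrating $\dot u/u$ gives

$$
\int\frac1u\le T+\kappa\int v_0. \tag{13}
$$

**Lemma 6.** *For each $N$, consider a family of trajectories of the hub network whose followers have uptake ratios at most $\kappa$. Suppose there are constants $\sigma>\gamma/\beta$ and $K\ge0$ such that, for all $T,\xi>0$ and all $N$ large enough in terms of $T$ and $\xi$,*

$$
\int u\ge\sigma T-K\quad\text{on every }(T,\xi)\text{-window}. \tag{14}
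$$

*Then there is $c_0>0$ such that, for each $\epsilon>0$ and all large $N$, every trajectory in the family with $X(0)\ge\epsilon$ has $\liminf_{t\to\infty}X(t)\ge c_0$.*

*Proof.* Let $S$ and $Y$ be the followers' mean susceptible and recovered fractions. We have

$$
\dot X\ge(\beta S-\gamma)X,\qquad S\ge u-e^{-\delta(t-t_0)}-X-Y,\qquad \omega\int Y\le1+\gamma\int X .
$$

With $K_1=\beta(K+1/\delta+1/\omega)$ and $K_2=\beta(1+\gamma/\omega)$, it follows that

$$
\ln\frac{X(t_0+T)}{X(t_0)}\ge(\beta\sigma-\gamma)T-K_1-K_2\int X .
$$

Fix $T=(K_1+2)/(\beta\sigma-\gamma)$ and $X_*=e^{-\gamma T}/(K_2T)$. If $X\le1/(K_2T)$ throughout the window, then $X(t_0+T)\ge eX(t_0)$. Otherwise, $\dot X\ge-\gamma X$ gives $X(t_0+T)\ge X_*$.

Take $\xi=\min\{\epsilon,X_*\}$ and $N$ large. By induction, every interval $[kT,(k+1)T]$ is a window, and $X(kT)\ge X_*$ for all large $k$. So $c_0=e^{-\gamma T}X_*$ works. ∎

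**Theorem 4.** *Fix any common rates $\gamma,\omega,\delta>0$, any $\mathcal R_0>1$, and any $\kappa<\kappa^*$. There is $c>0$ with the following property. For each $\epsilon>0$, there is a network with these parameters and symmetric $B$ on which every trajectory with all $\kappa_i(t)\le\kappa$ satisfies*

$$
\tfrac1n1_n^\top x(0)\ge\epsilon\quad\Longrightarrow\quad\liminf_{t\to\infty}\tfrac1n1_n^\top x(t)\ge c .
$$

*In particular, this holds under every media signal if all $\kappa_i^+\le\kappa$.*

*Proof.* Increasing $\kappa$ if necessary, assume $1+\omega/\gamma<\kappa<\kappa^*$. Then

$$
w:=\frac{\gamma-(\gamma+\omega)/\kappa}{\gamma+\delta}\in(0,1),\qquad \sigma:=\frac1{1+\kappa w}>\frac1{\mathcal R_0}.
$$

Use the hub network with $\gamma/\sigma<\beta<\gamma\mathcal R_0$. We claim that, for large $N$, every window satisfies

$$
\int v_0\le wT+K_0, \tag{15}
$$

where $K_0$ does not depend on $T$, $\xi$, $N$, or the trajectory.

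This is clear if $v_0<w$ throughout the window. Otherwise, let $t_1$ be the last time in the window with $v_0(t_1)\ge w$. From $\dot v_0\le\delta(\kappa z_0-1)v_0+\kappa\delta/N$ we get

$$
w\le\exp\Big(\delta\int_{t_0}^{t_1}(\kappa z_0-1)\Big)+\frac{\kappa\delta Te^{\kappa\delta T}}N .
$$

For large $N$ the last term is at most $w/2$, so

$$
\int_{t_0}^{t_1}z_0\ge\frac{t_1-t_0}\kappa-\frac{\ln(2/w)}{\kappa\delta}. \tag{16}
$$

Adding (1c) and (1d) at the hub gives

$$
\frac d{dt}(r_0+v_0)=\gamma-(\gamma+\omega)z_0-(\gamma+\delta)v_0+(\omega+f_0)s_0 .
$$

Integrate over $[t_0,t_1]$. Use (16), $f_0\le\kappa\delta$, and $\int s_0\le1$, which holds for large $N$ by (12). The result is

$$
\int_{t_0}^{t_1}v_0\le w(t_1-t_0)+K_0,\qquad
K_0=\frac1{\gamma+\delta}\Big(1+\omega+\kappa\delta+\frac{(\gamma+\omega)\ln(2/w)}{\kappa\delta}\Big).
$$

Since $v_0<w$ in the rest of the window, (15) follows.

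By (13) and (15), $\int1/u\le T/\sigma+\kappa K_0$. The inequality $u\ge2\sigma-\sigma^2/u$ now gives (14) with $K=\sigma^2\kappa K_0$. For large $N$ we have $X(0)\ge\epsilon/2$, and the mean prevalence is always at least $X/2$. Lemma 6 completes the proof. ∎

For common rates with $\delta\le\omega$, Theorems 3 and 4 solve the second problem: **$\kappa$ is a global eradication level on all networks if and only if $\kappa\ge\kappa^*$.**

Theorem 4 also limits the local guarantee of [1]. Suppose that $\mathcal R_0<1/(1-v^*)<\kappa_i^+=\kappa<\kappa^*$. Start at the healthy target equilibrium and infect an arbitrarily small fraction $\epsilon$ of each community. On a large enough hub network, no media signal can then eradicate the disease.

Finally, we show that $\kappa^*$ can be insufficient when $\delta>\omega$. The example uses an externally imposed oscillation of opinion at one node.

**Proposition 2.** *There is a hub network with $\delta>\omega$ on which some $\kappa>\kappa^*$ is not a global eradication level.*

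*Proof.* Let $\delta=1$ and $\gamma=\omega=1/\kappa$, with $\kappa>1$. Give the followers the uptake ratio $\kappa$, and give the hub the ratio $\kappa\alpha(t)$, where $\alpha(t)=2+\sin t$. Put $F=\kappa v_0$, $Q=\kappa r_0$, and $D=2r_0+v_0$. These nonnegative functions satisfy

$$
\dot u=1-u-Fu,\qquad \dot F=\alpha QF-F+e_1,\qquad \dot Q+\dot F=1-F-D+e_2, \tag{17}
$$

where $|e_1|,|e_2|\le3\kappa^2(s_0+1/N)$. By (12), $\int(|e_1|+|e_2|)\le1$ on every window for large $N$.

The last equation in (17) gives $\int F\le T-\int D+\kappa+1$. Combine this with (13) and the identity $4u=4-1/u+(2u-1)^2/u$ to get

$$
\int u\ge\frac T2+\frac14\int g-\frac{\kappa+2}4,\qquad g:=\frac{(2u-1)^2}u+D+|e_1|+|e_2|. \tag{18}
$$

We claim that the integral of $g$ over each period $[2\pi k,2\pi(k+1)]$ in the window is at least an absolute constant $c_1>0$. The equations (17) contain neither $\kappa$ nor $N$. So if the claim fails, there is a sequence of solutions of (17) on $(0,2\pi)$, with $0<u\le1$ and $F,Q,D\ge0$, along which $g\to0$ in $L^1$.

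For each $\eta>0$, both $|1/u-2|$ and $|\ln 2u|$ are bounded on $(0,1]$ by $\eta$ plus a constant multiple of $(2u-1)^2/u$. Thus $1/u\to2$ and $\ln u\to-\ln2$ in $L^1$. In the sense of distributions, (17) then yields

$$
F=\frac1u-1-\frac d{dt}\ln u\to1,\qquad \alpha QF\to1,\qquad \dot Q\to0 .
$$

The functions $e^tF(t)-\int_0^te^{t'}e_1(t')\,dt'$ are nondecreasing and have the continuous limit $e^t$. Hence $F\to1$ locally uniformly. The nonnegative functions $\alpha QF$ are locally bounded in $L^1$, so dividing by $\alpha F$ gives $Q\to1/\alpha$ in distributions. This contradicts $\dot Q\to0$ and proves the claim.

By (18), condition (14) holds with $\sigma=\frac12+\frac{c_1}{8\pi}$, which does not depend on $\kappa$. Fix $\mathcal R_0\in(1,2)$ with $\mathcal R_0>1/\sigma$. Take $\kappa$ so large that

$$
\kappa^*=\mathcal R_0+1+(\mathcal R_0-1)\kappa<\kappa ,
$$

and choose $\beta\in(\gamma/\sigma,\gamma\mathcal R_0)$. For large $N$, Lemma 6 gives a trajectory of level $\kappa$ on which the infection persists. ∎

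## IV. Numerical Examples

The values in this section are evaluations of the formulas above; no simulations were run.

Proposition 1 shows that mild inequality of influence costs little. The last lower bound below uses $(a,b)=(30,0.2)$ in (4).

| $\chi$ | $1$ | $2$ | $16$ | $10^4$ |
|---|---|---|---|---|
| Lower bound on $C(\chi)$ | $1$ | $1.030$ | $1.51$ | $18.3$ |
| Upper bound on $C(\chi)$ | $1$ | $1.031$ | $1.55$ | $20.0$ |

For $\chi=16$, twenty nodes suffice for the stated lower bound. Let transmission follow the complete bipartite graph with 4 core and 16 peripheral nodes. Let imitation follow a cycle through the four core nodes, one at a time, and then through the periphery as one group. Then (8) holds for every $c<2^{3/5}\approx1.516$.

Next, consider a short infection with $\mathcal R_0=3$, $1/\gamma=7$ days, and $1/\omega=1/\delta=180$ days. Here $\kappa^*\approx3.117$. Raising the vaccination goal from $v_c\approx66.7\%$ to $68\%$ gives global eradication on every network.

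For a long infection with brief natural immunity, take $\mathcal R_0=1.2$, $1/\gamma=90$ days, $1/\omega=30$ days, and $1/\delta=360$ days. Now $\kappa^*=4.25$. The local criterion is about $16.7\%$, while the smallest goal that gives a global eradication level on every network is about $76.5\%$.

## V. Conclusion

We have determined two worst-case limits on turning the local criterion of [1] into a global one. For symmetric transmission and arbitrary rates, the uptake ratio must be multiplied by $C(\chi)$, and no increase is needed exactly when imitation is doubly stochastic. For arbitrary networks with common rates and $\delta\le\omega$, the ratio must exceed $\mathcal R_0$ by $(\omega+(\mathcal R_0-1)\delta)/\gamma$. Both lower bounds hold against all media signals, so feedback, targeting, and timing cannot improve them.

For $\delta>\omega$, we have not found the exact network-independent level. It lies between $\kappa^*$ and $\kappa^*+(\delta-\omega)/\gamma$, and it is strictly above $\kappa^*$ for some rates. The optimal level when both the imbalance and the rates are prescribed also remains open.
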